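# Number of Tests and Linear-Time Decoding in Non-Adaptive Group Testing with Pool-Size-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-adaptive group testing looks for at most $d$ defective items among $N$ with tests fixed in advance. We let the false positive and false negative probabilities be arbitrary nondecreasing functions of the pool size, with sum below one. Errors are independent, and one matrix must identify each defective set with probability at least $1-\delta$. We give a formula $\Phi$ for the number of tests. If the error probabilities are bounded away from zero, every matrix needs $\Omega(\Phi)$ tests. Conversely, $O(\Phi\log d)$ tests suffice, and $O(\Phi)$ suffice when pools are limited to $N/d^{1+\epsilon}$ items. When pools are limited to $N^{1-\epsilon}/d$ items, we attain $O(\Phi)$ with a strongly explicit matrix and linear-time decoding. For fixed noise, fixed $\delta$ and pools of up to $N/2$ items, we obtain $O(d^2\log N)$ tests and decoding time, after deterministic preprocessing in time polynomial in $N$. This answers a question of Bui, Kojima, Kuribayashi and Echizen.

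## 1 Introduction

Group testing began with Dorfman's proposal to screen blood samples in pools [4]. A population of $N$ items contains at most $d$ *defective* ones, and a *test* of a pool should be positive exactly when the pool contains a defective item. In *non-adaptive group testing* (NAGT), all $t$ pools are chosen before any outcome is seen. They form the rows of a $t\times N$ measurement matrix. One wants few tests, a deterministic construction and a fast decoder.

### 1.1 Background

Pooling dilutes a sample, so larger pools tend to give less reliable outcomes. Bui, Kojima, Kuribayashi and Echizen [1] studied NAGT under such noise. They assume that every test with at most $N/2$ items is correct with a fixed probability above $1/2$. Their main theorem gives a matrix with
$$t=O\big(d^2\log^3N\cdot\log(d\log N/\delta)\big)$$
rows, whose entries are computable in time $\mathrm{poly}(t)$. It identifies any defective set in time $O(t)$ with probability at least $1-\delta$.

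Two questions remain. The first, posed in [1], is whether $O(d^2\log N)$ tests and time suffice. The second concerns the dependence on pool size. The analysis in [1] charges every test the noise of a pool of $N/2$ items, which under real dilution carries almost no signal. Which pool sizes should be used, and how many tests are then needed?

### 1.2 Our contribution

Throughout, $N=2^k$ is sufficiently large, $2\le d\le N/8$ and $0<\delta\le1/4$. Pools contain at most $\rho$ items, where $\rho=N$ means no restriction. Let $\theta_0(m)$ and $\theta_1(m)$ be the false positive and false negative probabilities for pools of size $m$. Put
$$\gamma(m)=1-\theta_0(m)-\theta_1(m),\qquad \bar\rho=\min\{\rho,\lfloor N/d\rfloor\}.$$
Let $\kappa(1)=0$, and let $\kappa(m)=\ln N/\ln(N/m)$ for $2\le m\le\bar\rho$. Define
$$f(u,L)=\min_{1\le m\le\bar\rho}\ \frac Nm\left(u\,\kappa(m)+\frac{L}{\gamma(m)^2}\right),\qquad
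\Phi=f\!\left(d,\ln\frac1\delta\right)+\sum_{j=1}^{k}f\!\left(\frac d{2^j},1\right).\tag{1}$$

We prove three results, with $\epsilon\in(0,1)$ fixed.

1. **An explicit scheme (Theorem 1).** If $\rho\le N^{1-\epsilon}/d$, a strongly explicit matrix with $t=O(\Phi)$ rows is decodable in time $O(t)$.
2. **The question of [1] (Theorem 2).** If pools of $N/2$ items are allowed, then $t=O\big(d\log N\,(d+\log(1/\delta))/\gamma(N/2)^2\big)$ tests and time $O(t)$ suffice. The matrix and the decoder's tables are built deterministically in time $N^{O(1)}$. This is a weaker form of explicitness than that of [1].
3. **The optimal number of tests (Theorem 3).** If the error probabilities are exactly $\theta_0,\theta_1$ and are bounded away from zero, the optimum lies between $\Omega(\Phi)$ and $O(\Phi\log d)$. It is $\Theta(\Phi)$ if $\rho\le N/d^{1+\epsilon}$. Under this noise, Theorem 1 is order-optimal.

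Different terms of (1) can be minimized by different pool sizes. Section 6 gives a dilution law under which every design with a single pool size loses a factor $\Omega(\sqrt{\log N})$.

### 1.3 Paper organization

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 describes the schemes, and Section 5 proves the theorems. Section 6 evaluates the bounds, and Section 7 concludes. The combinatorial lemmas are proved in the appendix.

## 2 Related works

### 2.1 Disjunct matrices

Without noise, identifying every defective set is essentially equivalent to using a $d$-disjunct matrix. Such a matrix needs $\Omega(\min\{N,d^2\log N/\log d\})$ rows [5, 6]. Kautz and Singleton [13] obtain $O(d^2\log_d^2N)$ rows from Reed–Solomon codes. Porat and Rothschild [15] obtain $O(d^2\log N)$ rows in time polynomial in $N$ by conditional expectations. Our lower bound uses a weighted form of the counting of private subsets in [6].

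### 2.2 Bounded pools and size-dependent noise

Inan, Kairouz and Özgür [10] study disjunct matrices with pools of size at most $\rho$. For polynomial pool sizes they give efficiently decodable designs with the optimal $\Theta(dN/\rho)$ rows, and they also treat a bounded number of errors. Gandikota et al. [7] study bounded pools with a random defective set and size-independent noise.

Noise that depends on the size of a query has been studied in search problems, for one target [12] and for several randomly placed targets [19]. We know of no earlier matching bounds for general size-dependent noise when $d$ grows and one matrix must serve every defective set.

### 2.3 Decoding complexity

In the noiseless case, Indyk, Ngo and Rudra [11] decode $O(d^2\log N)$ tests in time $\mathrm{poly}(t)$. Bui et al. [2] decode $O(d^2\log^2N)$ tests in linear time.

Cheraghchi and Nakos [3] decode a random matrix with $O(d^2\log N)$ rows in time $O(t+d\log^2N)$. Their deterministic construction has decoding time $t\cdot\mathrm{polylog}\,N$ and excludes a narrow range of $d$. Their error-correcting versions handle either false positives or false negatives. For random noise and worst-case defective sets, Guruswami and Wang [9] use $d^2\log N\cdot2^{O(\sqrt{\log\log N})}$ tests.

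Our schemes borrow several ideas:

- assembling items from lists of their pieces, as in [14];
- judging a candidate on tests that contain no other candidate, which is the definite-defectives principle (see [17]);
- the expander of Guruswami, Umans and Vadhan [8];
- the prefix tree of [3] and of Price and Scarlett [16].

The new steps are a sieve that uses several pool sizes, the matching lower bound, and a condition on the prefix tree that can be derandomized and survives two-sided noise.

## 3 Problem setup

### 3.1 Notations

Items are strings in $\{0,1\}^k$, and $\mathbb G$ is the defective set. A scheme *has error $\delta$* if, for every $\mathbb G$ with $|\mathbb G|\le d$, it outputs $\mathbb G$ with probability at least $1-\delta$. The matrix is fixed, and a pool may be tested repeatedly.

Time is measured on a RAM with $O(\log(Nt))$-bit words. A matrix is *strongly explicit* if, given its numerical parameters, each entry is computable deterministically in time polynomial in $\log(Nt)$. Implied constants may depend on $\epsilon$.

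### 3.2 Noise models

The functions $\theta_0,\theta_1$ are known and nondecreasing, and $\gamma(m)>0$ for $m\le\rho$. Outcomes are independent given $\mathbb G$.

In the **bounded model**, a pool of size $m$ without defectives is reported positive with probability at most $\theta_0(m)$. A pool with a defective is reported negative with probability at most $\theta_1(m)$. As in [1], pools with several defectives may therefore be more reliable. In the **exact model**, both bounds are equalities. All our schemes work in the bounded model, and our lower bound holds already in the exact model.

A *reading* of a pool of size at most $m$ consists of $\lceil6/\gamma(m)^2\rceil$ tests of it. The reading is positive if the fraction of positive outcomes is at least $\theta_0(m)+\gamma(m)/2$. By Hoeffding's inequality, it is wrong with probability at most $\mathrm e^{-3}<1/16$.

### 3.3 Properties of the cost function

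We have $1\le\kappa(m)\le k$ for $2\le m\le\bar\rho$. The function $f$ is nondecreasing in both arguments, and $f(u,cL)\le cf(u,L)$ for $c\ge1$. Restricting $m$ to powers of two changes $f$ by a factor of at most two.

The function $\varphi(s)=f(d2^{-s},1)$ is nonincreasing. Since $\ln(1/\delta)>1$, definition (1) gives
$$\int_0^k\varphi(s)\,ds\le\Phi,\qquad f\big(0,\ln(N/\delta)\big)\le\Phi.\tag{2}$$

## 4 Proposed schemes

### 4.1 Overview of the sieving strategy

Suppose we know a short list containing $\mathbb G$. Most of its members are easy to separate from the others, but there are many of them, so each decision must be very reliable. A few members are hard to separate, but a union bound over them is cheap. These two tasks call for different pool sizes.

A *layer* is a sequence of $n$ partitions of the items, each into $q$ pools of equal size. Let $T$ be a list and $y\in T$. A partition is *free for $y$* if the pool of $y$ contains no other member of $T$. For a constant $\alpha\le1/2$, fixed below, $y$ is *exposed* if at least $\alpha n$ partitions are free for it, and *hidden* otherwise. A layer is *$\ell$-separating* if every list of size at most $2d$ has fewer than $\ell$ hidden members.

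A layer may also act on a subset of the bit positions. Items are then pooled according to their restrictions, and a string is called defective if it is the restriction of a defective item. The *trivial layer* is the single partition of these strings into singletons. It exposes every string.

A *round of confidence $L\ge1$* takes a layer with pools of size $m$ and tests each pool $\lceil2L/(\alpha n\gamma(m)^2)\rceil$ times. To *decide* an exposed $y$, consider the tests of its pools in its free partitions. Accept $y$ if at least a fraction $\theta_0(m)+\gamma(m)/2$ of them are positive, and reject it otherwise.

**Lemma 1.** *A round uses $O\big(\frac Nm(n+L/\gamma(m)^2)\big)$ tests. If $T$ contains all defective strings and is independent of the round's outcomes, each decision is wrong with probability at most $\mathrm e^{-L}$.*

*Proof.* The count is immediate. In a free partition, the pool of $y$ contains a defective exactly when $y$ is defective. The decision uses at least $2L/\gamma(m)^2$ independent tests, and their mean is at least $\gamma(m)/2$ from the threshold on the correct side. Hoeffding's inequality gives the bound. ∎

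A *$(u,L)$-round* has confidence $L$ and uses the power of two $m$ that minimizes the expression in (1). If its layer has $O(u\kappa(m)+1)$ partitions, it costs $O(f(u,L))$ tests. When $m=1$ we always use the trivial layer.

### 4.2 Decoding with pools of at most $N^{1-\epsilon}/d$ items

Cut each item into $r=\lceil k/b\rceil=O(1)$ consecutive *digits* of at most $b=\lfloor\epsilon k/2\rfloor$ bits. Set
$$\alpha=\frac1{2r},\qquad D=2d\min\{d,2^b\},\qquad B=4d^{\epsilon/32}.$$
Every allowed pool size $m$ that is a power of two gives $q=N/m=2^\beta\ge dN^\epsilon$. The next two lemmas hold for all such $q$.

**Lemma 2.** *For $1\le\ell\le2d$, there is a strongly explicit $\ell$-separating layer with $O(d\,\ell^{-1/r})$ partitions.*

**Lemma 3.** *For $\beta\le k'\le k$, there is a strongly explicit layer on $k'$ bits with $O(\sqrt d)$ partitions such that every list $T$ with $|T|\le D$ has at most $|T|/B$ hidden members.*

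#### 4.2.1 Encoding procedure

The matrix consists of the following rounds. In each of them, $\beta=\log_2(N/m)$ refers to that round's pool size.

1. **Digits.** For each digit, take a $(0,\ln(4rN/\delta))$-round. Its layer is the trivial layer on $\beta$ bit positions that include the digit.

2. **Prefixes.** Let $M=1+r\lceil32/\epsilon\rceil$. All rounds of this stage are $(\sqrt d,\ln(4Md^r/\delta))$-rounds. The first uses the trivial layer on the first $\beta$ bits. For every $k'>\beta$ at which a digit ends, take $\lceil32/\epsilon\rceil$ further rounds with the layer of Lemma 3 on the first $k'$ bits.

3. **Sieve.** Let $\lambda_i=2^i\log_2(1/\delta)$ and $\ell_i=2^{\lambda_i}$. Let $J$ be the least $i\ge0$ with $\ell_i\ge2d$. For $i=J-1,\dots,0$, take a $(d\ell_i^{-1/r},4\lambda_i)$-round with an $\ell_i$-separating layer. End with a $(d,4\lambda_0)$-round with a $1$-separating layer.

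#### 4.2.2 Decoding procedure

1. In each digit round, decide all $2^\beta$ strings. Let $V_g$ be the set of values of digit $g$ among the strings accepted in its round.

2. Start with the list of all $\beta$-bit prefixes of $V_1\times\dots\times V_r$. In each prefix round, decide the exposed members and delete those rejected. Whenever the prefix length increases, first extend the listed strings in all ways allowed by the sets $V_g$.

3. Call the resulting list $T$, and keep it fixed. In each sieve round, decide the members of $T$ that are exposed and were not decided in an earlier sieve round. Output the accepted members.

The decoder stops if some $|V_g|$ exceeds $d$, or if more than $2d$ strings remain after the last round for some prefix length.

### 4.3 Decoding with pools of up to $N/2$ items

#### 4.3.1 Encoding procedure

Set
$$w=\lceil(\log_2k)/d\rceil,\qquad z=\lceil k/w\rceil,\qquad s=64dw,\qquad q=16d.$$
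Pad the items with zeros to length $zw\le2k$. Form the tree whose nodes at level $j\le z$ are the strings of length $jw$. Continue each node at level $z$ by a chain of $z$ further nodes. Every item now has a path from the root to level $2z$.

Give each non-root node $v$ labels $\sigma_1(v),\dots,\sigma_s(v)\in\{1,\dots,q\}$. A *configuration* $(P,P',F)$ consists of two root-to-leaf paths, possibly equal, and a set $F$ of $z$ nodes. We require that $F$ avoids both paths and that $P\cup F$ is closed under taking ancestors. Let $X(P,P',F)$ count the pairs $(v,i)$ with $v\in F$ for which $\sigma_i(v)$ equals the $i$th label of the node of $P'$ at the same level.

**Lemma 4.** *Labels with $X(P,P',F)<zs/(4d)$ for every configuration can be found deterministically in time $N^{O(1)}$.*

Pool $(j,i,a)$ contains the items whose node $v$ at level $j$ has $\sigma_i(v)=a$. To *query* a pool, split it by the first bit, take one reading of each half, and report the OR. Each test then has at most $N/2$ items, and a query is wrong with probability at most $1/8$. Query every pool
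$$R=1+\left\lceil\frac{\ln(1/\delta)}{8dw}\right\rceil$$
times.

#### 4.3.2 Decoding procedure

A node $v$ at level $j$ *passes* if at least $5/8$ of the $sR$ queries of the pools $(j,i,\sigma_i(v))$, $1\le i\le s$, are positive. The root always passes. Starting from the root, examine the children of every passing node reached. Output the items whose nodes at level $2z$ are reached and pass. Stop if more than $3dz$ examined nodes pass.

## 5 Main results

### 5.1 Pools of at most $N^{1-\epsilon}/d$ items

We first analyze the sieve, which is used again in Theorem 3.

**Lemma 5.** *Given a list $T\supseteq\mathbb G$ with $|T|\le2d$, the sieve outputs $\mathbb G$ with probability at least $1-\delta/4$. The sum of $f(u,L)$ over its $(u,L)$-rounds is $O(r\Phi)$.*

*Proof.* At most $\ell_{i+1}=\ell_i^2$ members are undecided before round $i$. For $i=J-1$ this follows from $|T|\le\ell_J$. For smaller $i$ it holds because the preceding layer is $\ell_{i+1}$-separating. Likewise, at most $\ell_0$ members reach the last round, which exposes them all.

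By Lemma 1, round $i$ errs with probability at most $\ell_i^2\mathrm e^{-4\lambda_i}\le\ell_i^{-3}$. The last round errs with probability at most $\ell_0^{-3}$. The total is at most $3\delta^3\le\delta/4$.

The last round contributes $O(f(d,\ln(1/\delta)))$ to the sum. Round $i$ contributes at most
$$4\lambda_i\,\varphi(\lambda_i/r)\le8r\int_{\lambda_i/(2r)}^{\lambda_i/r}\varphi(s)\,ds.$$
These intervals have disjoint interiors and lie in $[0,k]$, so (2) completes the proof. ∎

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and let $\rho\le N^{1-\epsilon}/d$. In the bounded model, there is a strongly explicit matrix with pools of size at most $\rho$ and $t=O(\Phi)$ rows that is decodable with error $\delta$ in time $O(t)$.*

*Proof.* We use the scheme of Section 4.2. Each round has its own tests, so Lemma 1 applies conditionally on the earlier rounds.

*Correctness.* The digit stage makes at most $rN$ decisions and errs with probability at most $\delta/4$. If it does not err, $V_g$ is exactly the set of $g$th digits of defective items. In particular, $|V_g|\le\min\{d,2^b\}$.

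The prefix stage then has at most $M$ rounds with at most $d^r$ decisions each. It too errs with probability at most $\delta/4$. Suppose it does not err. No defective prefix is deleted, and the first round leaves at most $d$ strings.

Extending a list of at most $2d$ strings gives at most $D\le2d^2$ strings. By Lemma 3, a round reduces a list of size $x\le D$ to size at most $d+x/B$. After $\lceil32/\epsilon\rceil$ rounds, the size is at most
$$\frac43d+\frac{2d^2}{4d}\le2d.$$
By induction on the prefix length, the sieve receives a list $T\supseteq\mathbb G$ with $|T|\le2d$. With Lemma 5, the total error is less than $\delta$.

*Number of tests.* The digit stage costs $O(\Phi)$ by (2). The sieve costs $O(\Phi)$ by Lemmas 2 and 5. The prefix stage costs $O(f(\sqrt d,\ln(d/\delta)))$. If $d\le1/\delta$, this is $O(f(d,\ln(1/\delta)))$. Otherwise it is $O(\lambda\varphi(\lambda/2))$ with $\lambda=\log_2d$, and $\lambda\varphi(\lambda/2)\le2\Phi$ by (2).

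*Time.* Counting the positive outcomes of each pool takes time $O(t)$. A round with a trivial layer has at most $q$ candidates, which are generated and decided in time $O(q)$. In every other round, the list has at most $D\le2qN^{-\epsilon/2}$ members. Computing and sorting their pools takes time $Dn\,k^{O(1)}=O(qn)$. Each round has at least $qn$ tests, so the total time is $O(t)$. ∎

### 5.2 Pools of up to $N/2$ items

**Theorem 2.** *In the bounded model, let $\rho\ge N/2$ and $\gamma=\gamma(N/2)$. There is a matrix with pools of size at most $N/2$ and*
$$t=O\left(\frac{d\log N\,\big(d+\log(1/\delta)\big)}{\gamma^2}\right)$$
*rows that is decodable with error $\delta$ in time $O(t)$. The matrix and the decoder's lookup tables are constructed deterministically in time and space $N^{O(1)}$. For fixed $\gamma$ and $\delta\ge\mathrm e^{-O(d)}$, the number of tests and the decoding time are both $O(d^2\log N)$.*

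*Proof.* We use the scheme of Section 4.3. It makes $2zsqR$ queries of $O(\gamma^{-2})$ tests each, which gives the bound on $t$.

*The nodes that can survive.* Call the root and the nodes on paths of defective items *true*, and all other nodes *false*. A false node is *crowded* if more than $s/4$ of its $s$ pools contain a defective. Let $H$ consist of the true nodes and of the crowded nodes whose false ancestors are all crowded. This set does not depend on the noise. If $\mathbb G$ is empty, $H$ contains only the root.

For a defective item with path $P$, let $H_P$ be the set of false nodes of $H$ whose nearest true ancestor lies on $P$. We claim that $|H_P|<z$. Otherwise, let $F$ consist of $z$ nodes of $H_P$ of smallest depth. Then $P\cup F$ is closed under taking ancestors, and $F$ avoids every defective path. All nodes of $F$ are crowded, so
$$\sum_{P'\text{ defective}}X(P,P',F)>\frac{zs}4.$$
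The sum has at most $d$ terms, which contradicts Lemma 4.

It follows that $|H|\le1+2dz+d(z-1)\le3dz$. Moreover, $H$ has no false node at level $2z$, because the chain above such a node would put more than $z$ nodes in one set $H_P$.

*Noise.* The expected fraction of positive queries is at least $7/8$ at a true node. It is at most $3/8$ at a false node that is not crowded. By Hoeffding's inequality, a node of either kind is misclassified with probability at most
$$\mathrm e^{-sR/8}\le\delta\,\mathrm e^{-8dw}.$$
Since $z\le k\le2^{dw}$, the nodes of $H$ have at most $3dz2^w\le\mathrm e^{8dw}$ children. With probability at least $1-\delta$, none of these children is misclassified in this way. By induction on the level, all true nodes then pass and every examined node that passes lies in $H$. The output is $\mathbb G$.

*Time.* First count the positive queries of each pool, in time $O(t)$. With stored labels, examining a node takes time $O(s)$. The search therefore takes time $O(dz2^ws)=O(t2^w/R)$, which is $O(t)$ if $w=1$ or $R\ge2^w$.

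In the remaining case, $d<\log_2k$ and $R<2^w$. The $sq$ counts of one level then occupy $sqw=O(d^2w^2)=O(\log^2k)$ bits. We precompute a table that, given a node and the counts of the next level, lists the node's passing children. This table has size $N^{O(1)}$, and with it the search takes time $O(dz)$. ∎

### 5.3 The optimal number of tests

Put
$$\omega=1+\frac{\ln d}{\ln(4N/(d\bar\rho))}.$$
Then $\omega\le1+\ln d$ always, and $\omega\le1+1/\epsilon$ if $\rho\le N/d^{1+\epsilon}$.

**Theorem 3.** *Let pools be limited to $\rho$ items, where $1\le\rho\le N$.*

*(a) In the bounded model, some scheme with error $\delta$ uses $O(\omega\Phi)$ tests.*

*(b) In the exact model with $\theta_0(1),\theta_1(1)\ge\theta_*>0$, every scheme with error $\delta$ uses $\Omega(\Phi)$ tests. The constant depends only on $\theta_*$.*

Part (a) is an existence statement and makes no claim about running time. It uses the following layers, with $\alpha=1/2$.

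**Lemma 6.** *Let $m\le\bar\rho$ be a power of two, and let $1\le\ell\le2d$. There is an $\ell$-separating layer with pool size between $m/128$ and $m$ and with $O(1+\omega\kappa(m)d/\ell)$ partitions. For $\ell=d$, it has $O(k)$ partitions.*

*Proof of Theorem 3(a).* Let $L=\ln(2N/\delta)$, and let $m$ be the best power of two for $f(0,L)$. Take the $d$-separating layer of Lemma 6, with $n=O(k)$ partitions, and make $\lceil32L/n\rceil$ readings of each pool. This costs $O(f(0,L))=O(\Phi)$ tests. Let $T$ be the set of items for which at least $3/4$ of the readings are positive.

Fewer than $d$ non-defective items have a defective in more than half of their pools. Indeed, $d$ such items would all be hidden in their union with $\mathbb G$. For every other non-defective item, the expected fraction of positive readings is at most $5/8$. For a defective item it is at least $7/8$. By Hoeffding's inequality, $\mathbb G\subseteq T$ and $|T|\le2d$, except with probability $N\mathrm e^{-L}=\delta/2$.

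Now apply the sieve with $r=1$ and the layers of Lemma 6. Shrinking a pool does not decrease $\gamma$, so each $(u,L)$-round costs $O(\omega f(u,L))$. Lemma 5 completes the proof. ∎

For part (b), fix a scheme with $t$ nonempty tests of sizes $m_1,\dots,m_t$. Define
$$\hat m_i=\min\{m_i,\lfloor N/d\rfloor\},\qquad p_i=\frac{\hat m_i}N,\qquad a_i=\frac{p_i}{\kappa(\hat m_i)},\qquad I_i=p_i\,\gamma(\hat m_i)^2,$$
with $a_i=\infty$ if $m_i=1$. Informally, $a_i$ is the cost of masking test $i$ with other defectives, and $I_i$ is the information it gives about a typical item. By (1),
$$f(u,L)\le\frac u{a_i}+\frac L{I_i}\qquad\text{for every test }i.\tag{3}$$

**Lemma 7.** *Let $A$ be a set of tests and $\ell\ge1$ an integer. Suppose that either (i) $A=\emptyset$ and $\ell\le N/2$, or (ii) $\ell\le d/10$ and $\sum_{i\in A}a_i\le d/(2000\ell)$. Then, with $c=\theta_*/96$,*
$$\sum_{i\notin A}I_i\ge c\ln(\ell/\delta).$$

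*Proof of Theorem 3(b).* We bound the terms of $\Phi$ in three groups.

*Terms with $j>\log_2d$.* By (3), $I_i\le1/f(0,1)$ for all $i$. Lemma 7(i) therefore gives
$$t\ge c\,f(0,1)\ln\frac N{2\delta}.\tag{4}$$
Evaluating (1) at the size that attains $f(0,1)$ gives $f(u,L)\le(uk+L)f(0,1)$. Hence the terms with $j>\log_2d$ sum to at most $3kf(0,1)=O(t)$. If $d<200$, the same inequality and (4) bound all of $\Phi$ by $O(t)$. Assume from now on that $d\ge200$.

*The first term.* Let $L=\ln(1/\delta)$ and $A=\{i:I_i>cL/(2t)\}$. Then $\sum_{i\notin A}I_i<cL$, so hypothesis (ii) of Lemma 7 fails for $\ell=1$. Thus some $i\in A$ has $a_i>d/(2000t)$. For this test, (3) gives
$$f(d,L)\le2000t+2t/c.$$

*Terms with $1\le j\le\log_2d$.* Write $f_j=f(d2^{-j},1)$. Let $K$ be the set of these indices $j$ for which $f_j\ge8000\,t\,2^{-j/2}$. The indices outside $K$ contribute $O(t)$ in total.

For $j\in K$, let $A_j=\{i:1/I_i<f_j/2\}$ and $\ell=\lceil2^{j/2}\rceil$. Note that $\ell\le\sqrt d+1\le d/10$. By (3), each $i\in A_j$ has $a_i\le2d2^{-j}/f_j$. Therefore
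$$\sum_{i\in A_j}a_i\le\frac{d\,2^{-j/2}}{4000}\le\frac d{2000\,\ell}.$$
Lemma 7(ii) yields
$$\sum_{i:\ 1/I_i\ge f_j/2}I_i\ \ge\ c\ln\ell\ \ge\ \frac{cj}3.\tag{5}$$

For $x>0$, let $n(x)$ be the number of $j\in K$ with $f_j/2\ge x$. If $n(x)>0$, the largest such $j$ is at least $n(x)$. Applying (5) to this index gives $\sum_{i:1/I_i\ge x}I_i\ge cn(x)/3$. Consequently,
$$t=\int_0^\infty\sum_{i:\ 1/I_i\ge x}I_i\,dx\ \ge\ \frac c3\int_0^\infty n(x)\,dx=\frac c6\sum_{j\in K}f_j.$$
All three groups are $O(t)$, so $t=\Omega(\Phi)$. ∎

## 6 Evaluations

### 6.1 Comparison at fixed noise

Our evaluation is analytical. Table 1 compares schemes that serve every defective set, for fixed noise and fixed $\delta$. Constant factors are omitted.

**Table 1.** Comparison with existing work.

| Scheme | Noise | Tests $t$ | Decoding time | Construction |
|---|---|---|---|---|
| [2] | none | $d^2\log^2N$ | $t$ | deterministic, $N^{O(1)}$ |
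| [3] | none | $d^2\log N$ | $t+d\log^2N$ | random |
| [3], most $d$ | none | $d^2\log N$ | $t\cdot\mathrm{polylog}\,N$ | deterministic, $N^{O(1)}$ |
| [1] | two-sided | $d^2\log^3N\log(d\log N)$ | $t$ | $\mathrm{poly}(t)$ per entry |
| [9] | two-sided | $d^2\log N\cdot2^{O(\sqrt{\log\log N})}$ | $d^2\,\mathrm{polylog}\,N$ | probabilistic method |
| **Theorem 2** | two-sided | $d^2\log N$ | $t$ | deterministic, $N^{O(1)}$ |

### 6.2 A dilution law that requires several pool sizes

Suppose that the signal is constant up to pool size $m_0$ and then falls in proportion to the concentration:
$$\gamma(m)=\tfrac12\min\{1,m_0/m\},\qquad\theta_0(m)=\tfrac14,\qquad\theta_1(m)=\tfrac34-\gamma(m).$$
Take the exact model with unrestricted pools, and assume $\sqrt d\le m_0\le N^{1-\epsilon}/d^{3/2}$. For $u\le d$ and $L\ge1$,
$$f(u,L)=\Theta\left(\frac N{m_0}\big(L+\sqrt{uL}\big)\right).$$
For the upper bound, take $m=\lfloor m_0\max\{1,\sqrt{u/L}\}\rfloor$. For the lower bound, $m\gamma(m)^2\le m_0/4$ gives the term $L$. The term $\sqrt{uL}$ follows from the AM–GM inequality when $m\ge2$, and from $m_0\ge\sqrt d$ when $m=1$.

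Only sizes up to $m_0\sqrt d$ were used, so Theorem 1 applies with this value of $\rho$. Together with Theorem 3(b), it shows that the optimum over all designs is
$$\Theta\left(\frac N{m_0}\Big(\log\frac N\delta+\sqrt{d\log\tfrac1\delta}\Big)\right).$$
It is attained by a strongly explicit matrix with linear-time decoding.

The proof of Theorem 3(b) is unchanged if the minimum in (1) is restricted to the values $\hat m_i$ that occur in the design. A design with one such value $m\ge2$ therefore needs
$$\Omega\left(\frac Nm\Big(d+\frac{\log N}{\gamma(m)^2}\Big)\right)=\Omega\left(\frac N{m_0}\sqrt{d\log N}\right)$$
tests. Individual testing needs $\Omega(N\log N)$ tests, which is no better. For fixed $\delta$ and $d\ge\log_2^2N$, a single pool size thus loses a factor $\Omega(\sqrt{\log N})$.

## 7 Conclusion

For nondecreasing size-dependent noise bounded away from zero, formula (1) gives the optimal number of tests within a factor $O(\log d)$. It does so within a constant factor when pools are limited to $N/d^{1+\epsilon}$ items. For pools limited to $N^{1-\epsilon}/d$ items, the optimum is attained explicitly and with linear-time decoding. At fixed noise and fixed $\delta$, $O(d^2\log N)$ tests and decoding time suffice.

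Two problems remain for the largest pools. One is the factor $\log d$, which is also open for noiseless disjunct matrices. The other is to obtain Theorem 2 with entries computable in time $\mathrm{poly}(t)$ and without large tables.

## Appendix

Over a finite field of characteristic two, an irreducible polynomial of any given degree can be found deterministically in time polynomial in the degree and the logarithm of the field size [18]. The layers in A.1 and A.2 need only this, field arithmetic and linear algebra, so they are strongly explicit.

### A.1 Proof of Lemma 2

Put $u=2d\ell^{-1/r}\ge1$ and $n_0=\lceil4u/\epsilon\rceil$. Consider digit $g$, of length $b_g$, and let $Q=q/2^{b_g}$. Then $Q\ge dN^{\epsilon/2}\ge n_0$.

Read the other $k-b_g$ bits of an item $x$ as the coefficients of a polynomial $P_x$ over $\mathbb F_Q$, filling the constant coefficient first. Its degree is at most $k/\log_2Q\le2/\epsilon$. For each of $n_0$ fixed points $a\in\mathbb F_Q$, partition the items by the pair (digit $g$ of $x$, $P_x(a)$). The constant coefficient ranges over all of $\mathbb F_Q$, so there are $q$ pools of equal size. Over all digits we obtain $n=rn_0=O(d\ell^{-1/r})$ partitions.

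Let $|T|\le2d$. Call a value of digit $g$ *popular* if more than $u$ members of $T$ have it. Each digit has fewer than $\ell^{1/r}$ popular values. Hence fewer than $\ell$ items have only popular digits.

Every other member $y$ of $T$ shares some digit $g$ with at most $u$ members. Each of these meets $y$ in at most $2/\epsilon$ of the $n_0$ partitions for that digit, and the remaining members meet it in none. So at least $n_0/2=\alpha n$ partitions are free for $y$. ∎

### A.2 Proof of Lemma 3

The construction and the expansion argument are those of [8], restricted to a subset of the evaluation points.

Let $h$ be the least power of two with $h^8\ge D$. Put
$$Q=2^{\lfloor\beta/8\rfloor},\qquad\nu=\lceil k/\log_2Q\rceil=O(1),\qquad n=\lceil32\nu hB\rceil.$$
Since $h\le2(2d^2)^{1/8}$, we have $n=O(\sqrt d)$. Since $q\ge DN^{\epsilon/2}/2$, we have $Q\ge hN^{\epsilon/16}/8\ge n$ for large $N$.

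Embed $\{0,1\}^{k'}$ linearly into the polynomials over $\mathbb F_Q$ of degree less than $\nu$. Fix an irreducible polynomial $E$ of degree $\nu$, and write $P_i=P^{h^i}\bmod E$. For each of $n$ fixed points $a\in\mathbb F_Q$, let
$$\pi_a(P)=(P_0(a),\dots,P_7(a)).$$

Put $n_1=n-8\nu h$. We claim that every $T$ with $|T|\le h^8$ satisfies
$$\sum_a|\pi_a(T)|\ge n_1|T|.\tag{6}$$
Suppose not. By counting coefficients, there is a nonzero polynomial
$$W(Y,Z_0,\dots,Z_7)=\sum_{0\le j<|T|}c_j(Y)\prod_{i=0}^7Z_i^{j_i},\qquad\deg c_j<n_1,$$
that vanishes at all points $(a,\pi_a(P))$ with $P\in T$. Here $j_0,\dots,j_7$ are the base-$h$ digits of $j$.

For $P\in T$, the polynomial $W(Y,P_0(Y),\dots,P_7(Y))$ has $n$ roots and degree less than $n$, so it is zero. These identities remain true after dividing all $c_j$ by their largest common power of $E$. Modulo $E$, every $P\in T$ is then a root of the nonzero polynomial $\sum_{j<|T|}c_jZ^j$ over the field $\mathbb F_Q[Y]/(E)$. Its degree is less than $|T|$, a contradiction. This proves (6).

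At most $2(|T|-|\pi_a(T)|)$ members of $T$ share their value of $\pi_a$ with another member. By (6), these counts sum to at most $16\nu h|T|$. A hidden member is counted more than $n/2$ times, so at most $32\nu h|T|/n\le|T|/B$ members are hidden.

Finally, $\pi_a$ is $\mathbb F_2$-linear because $h$ is a power of two, an observation due to Cheraghchi. Its rank is at most $\beta$. Append coordinate functionals until the rank equals $\beta$. The fibres are then $q$ pools of equal size, and this refinement preserves freeness. ∎

### A.3 Proof of Lemma 4

There are $2^{2zw}$ pairs of paths. Given $P$, describe $F$ by visiting the $3z+1$ nodes of $P\cup F$ in breadth-first order. For each node, record how many of its children lie in $F$, and name each of those children with $w$ bits. There are at most $\binom{4z}z2^{zw}$ such descriptions. Hence there are at most $2^{7zw}$ configurations.

Choose all labels independently and uniformly. Since $F$ avoids $P'$, the variable $X(P,P',F)$ is binomial with parameters $zs$ and $1/q$. Thus
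$$\mathbb E\,2^X=(1+1/q)^{zs}\le\mathrm e^{4zw}\le2^{6zw}.$$
The sum of $2^X$ over all configurations therefore has expectation at most $2^{13zw}$.

Fix the labels one at a time without increasing the conditional expectation of this sum. At the end, every configuration has $X\le13zw<16zw=zs/(4d)$.

Each conditional expectation of $2^X$ factors over levels and label indices. Each factor is computed exactly by averaging over the at most $q$ possible values of the label on $P'$. Since $zw\le2k$, there are $N^{O(1)}$ labels and configurations, and the total time is $N^{O(1)}$. ∎

### A.4 Proof of Lemma 6

If $m\le128$, use the partition into single items. Otherwise let $q=128N/m$, and round $\ell$ up to an integer. Take
$$n=\left\lceil\frac{16\,d\ln N}{\ell\,\ln(4N/(dm))}\right\rceil$$
independent uniform partitions into $q$ equal pools. Both bounds on $n$ hold, since $\ln(N/m)\le\omega\ln(4N/(dm))$ and $4N/(dm)\ge4$.

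Fix $Y\subseteq T$ with $|Y|=\ell$ and $|T|\le2d$. In each partition, place the members of $T\setminus Y$ first and then those of $Y$. A *collision* occurs when a member of $Y$ enters an occupied pool. Its conditional probability is at most $2d/q$, because occupied pools have less room left than empty ones.

The number of pairs $(y,i)$ such that $y\in Y$ and partition $i$ is not free for $y$ is at most twice the number of collisions. So if all of $Y$ is hidden, there are at least $\ell n/4$ collisions. This has probability at most
$$2^{\ell n}(2d/q)^{\ell n/4}=\big(dm/(4N)\big)^{\ell n/4}\le N^{-4d}.$$
There are at most $(2N+1)^{2d}<N^{4d}$ pairs $(T,Y)$, so some choice of partitions is $\ell$-separating. ∎

### A.5 Proof of Lemma 7

We find a set $S$ and $\ell$ further items, each of which is hard to detect in the presence of $S$.

*Masking the large pools.* Let $S_0$ consist of $\lfloor d/2\rfloor$ independent uniform items, and let $x$ be another independent uniform item. Let $U_x$ be the set of tests that contain $x$ and miss $S_0$. With $\mu=m_i/N$,
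$$\Pr(i\in U_x)=\mu(1-\mu)^{\lfloor d/2\rfloor}\le\min\left\{\mu,\frac3{\mathrm ed}\right\}\le3p_i.$$

The hypotheses exclude tests of size one from $A$. Give each test $i\in A$ the weight $1/\kappa(\hat m_i)$. Let $W_x$ be the total weight of $U_x\cap A$, and let $E_x=\sum_{i\in U_x\setminus A}\gamma(m_i)^2$. By Markov's inequality, with probability at least $3/4$,
$$W_x\le24\sum_{i\in A}a_i\qquad\text{and}\qquad E_x\le24\sum_{i\notin A}I_i.\tag{7}$$
Fix $S_0$ so that (7) holds for at least $3N/4$ items $x$. In case (i), let $S=S_0$, and choose $\ell$ of these items outside $S$.

*Masking the tests of $A$ in case (ii).* Call $x$ *exceptional* if it is the only item common to the tests of some nonempty subset of $A$ of weight at most $1/4$. Such a subset has $\prod p_i\ge N^{-1/4}$, because $p_i=N^{-1/\kappa(\hat m_i)}$. Also, $p_i^2\le a_ik/d$. The number of such subsets, and hence of exceptional items, is therefore at most
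$$N^{1/2}\prod_{i\in A}(1+p_i^2)\le N^{1/2}\mathrm e^{k/2000}\le N^{0.51}.$$
So at least $N/2$ items satisfy (7), lie outside $S_0$ and are not exceptional. Call them *good*.

For a good $x$, split $U_x\cap A$ into groups. Each test of weight above $1/8$ forms its own group. The other tests are grouped greedily, and a group is closed once its weight exceeds $1/8$. The number of groups is at most
$$8W_x+1\le\frac d{5\ell}.$$

The tests of each group have a common item other than $x$. For a single test, this holds because its size is at least two. For a greedy group, it holds because its weight is at most $1/4$ and $x$ is not exceptional. Choosing one such item per group gives a set $C_x$ that avoids $x$, has at most $d/(5\ell)$ members, and meets every test of $U_x\cap A$.

Join two good items if one belongs to the other's set $C_x$. This graph has average degree at most $2d/(5\ell)$. By Turán's theorem it has an independent set $x_1,\dots,x_\ell$, since $N/2\ge2d/5+\ell$. Let
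$$S=S_0\cup C_{x_1}\cup\dots\cup C_{x_\ell}.$$
Then $|S|\le d/2+d/5\le d-1$, and no $x_j$ lies in $S$.

*The testing bound.* In both cases we now have $|S|\le d-1$ and distinct items $x_1,\dots,x_\ell\notin S$ satisfying (7). Every test that contains $x_j$ and misses $S$ lies in $U_{x_j}\setminus A$.

When $\mathbb G=S$, the outputs $S\cup\{x_j\}$ have total probability at most $\delta$. Hence one of them, say $S\cup\{x\}$, has probability at most $\delta/\ell$. When $\mathbb G=S\cup\{x\}$, the same output has probability at least $1-\delta$.

Let $\Lambda$ be the likelihood ratio of the outcomes under $S\cup\{x\}$ against $S$. The two distributions differ only on tests that contain $x$ and miss $S$. Since $\theta_*\le\theta_0(m)\le1-\theta_*$,
$$\mathbb E_S\Lambda^2\le\prod_{i\in U_x\setminus A}\left(1+\frac{\gamma(m_i)^2}{\theta_0(m_i)(1-\theta_0(m_i))}\right)\le\exp(2E_x/\theta_*).$$
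The Cauchy–Schwarz inequality gives $(1-\delta)^2\le(\delta/\ell)\,\mathbb E_S\Lambda^2$. As $(1-\delta)^2\ge\sqrt\delta$ for $\delta\le1/4$, we obtain
$$E_x\ge\frac{\theta_*}4\ln\frac\ell\delta.$$
Together with (7), this proves the lemma. ∎
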